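\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\DKL}{D_{KL}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\nrm}[1]{|#1|_\infty}

\title{Cancelling the Noise in G-Learning via Tail Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G-learning, the soft version of Q-learning due to Fox, Pakman and Tishby,
converges with probability~1 to the optimal state-action free energy. The
original proof quotes a general theorem of stochastic approximation, which
carries most of the difficulty. We give a direct proof of under a page. We
measure the noise at the fixed point, and add to the current error the weighted
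sum of all the noise that is still to come. The noise then cancels from the
update, and one deterministic inequality gives both boundedness and convergence.
The only results quoted are Banach's fixed-point theorem and the convergence of
$L^2$-bounded martingales. The proof allows unbounded costs, and exploration and
learning rates that depend on the history. It also covers the increasing
inverse-temperature schedules used in practice.
\end{abstract}

\section{INTRODUCTION}

An agent that learns values from its own estimates feeds each sampling error back
into later updates. A convergence proof has to show that this feedback does not
keep the errors from averaging out.

G-learning~\cite{fox} is an algorithm of this kind. It replaces the minimum in
Q-learning~\cite{watkins} by a soft minimum, and the main theorem of~\cite{fox}
says that it converges with probability~1. The proof there checks that the soft
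Bellman operator is a contraction, and leaves the rest to the theory of stochastic
approximation.

When that theory is written out~\cite{tsitsiklis,jaakkola}, it has three parts.
A rescaling argument keeps the iterates bounded. An auxiliary recursion, which
averages the noise, is shown to vanish by a scalar Robbins--Monro theorem.
Finally, the error is confined to a sequence of shrinking boxes. The most
economical route that we know of measures the noise at the fixed
point~\cite{szlit,wainwright}, but it too needs the auxiliary recursion and a
convergence result for it.

In this paper we give a proof with no rescaling and no auxiliary recursion.
At the fixed point, the noise weighted by the learning rates forms a convergent
series. We add the tail of this series to the error. The tail tends to zero simply
because the series converges, and its increments cancel the noise exactly. What
is left is asynchronous Value Iteration with a vanishing perturbation.

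Section~\ref{sec:setting} describes the algorithm and the obstacle to a direct
proof. Section~\ref{sec:proof} gives the proof, and Section~\ref{sec:beta}
extends it to a varying inverse temperature. Section~\ref{sec:related} credits the
ingredients and compares the argument with earlier ones. The examples in
Section~\ref{sec:examples} test the hypotheses.

\section{SOFT UPDATES IN NOISY ENVIRONMENTS}\label{sec:setting}

\subsection{NOTATION AND BACKGROUND}

Fix finite sets $S$ of states and $A$ of actions, and write $x=(s,a)$ for a
state-action pair. Each pair has a cost distribution $\theta(\cdot|x)$ with finite
mean, and a next-state distribution $p(\cdot|x)$. Fix also a discount factor
$0\le\gamma<1$, a prior policy $\rho(a|s)$ and an inverse temperature
$0<\beta<\infty$. For a table $G:S\times A\to\mathbb R$, let
$\nrm G=\max_x|G(x)|$, and define the soft minimum and the soft Bellman operator by
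\begin{align}
F_G(s)&=-\tfrac1\beta\log\sum_a\rho(a|s)e^{-\beta G(s,a)},\label{eq:F}\\
\Bb^*[G](x)&=\E_\theta[c|x]+\gamma\E_p[F_G(s')|x].\label{eq:B}
\end{align}

In step $t$, a pair $x_t$ and a learning rate $\alpha_t\in[0,1]$ are chosen, in any
way that does not look ahead. Let $\Hh_t$ be the $\sigma$-field of the history up
to and including this choice. The agent then observes a cost $c_t$ and a next
state $s'_t$, whose distributions given $\Hh_t$ are $\theta(\cdot|x_t)$ and
$p(\cdot|x_t)$. The following step may start from $s'_t$ or from any other state.
Put $\alpha_t(x)=\alpha_t$ if $x=x_t$, and $\alpha_t(x)=0$ otherwise. Starting from
an arbitrary table $G_0$, G-learning performs the update
\begin{equation}\label{eq:update}
G_{t+1}(x)=(1-\alpha_t(x))\,G_t(x)+\alpha_t(x)\big(c_t+\gamma F_{G_t}(s'_t)\big).
\end{equation}
The usual conditions on the learning rates are that, with probability~1,
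\begin{equation}\label{eq:rates}
\sum_t\alpha_t(x)=\infty\quad\text{for every }x;\qquad\sum_t\alpha_t^2<\infty.
\end{equation}

\subsection{THE INTERPLAY OF NOISE AND STABILITY}\label{sec:loop}

The noise considered in~\cite{fox} is
\begin{equation}\label{eq:z}
z_t=c_t+\gamma F_{G_t}(s'_t)-\Bb^*[G_t](x_t).
\end{equation}
Its variance can grow with $G_t$. To control the noise we would like a bound on the
iterates, and to bound the iterates we must control the noise. Bounded costs break
this circle, but the Gaussian costs in the experiments of~\cite{fox} are unbounded.

We therefore do not use $z_t$. Each sampled target in~\eqref{eq:update} is already
$\gamma$-Lipschitz in $G_t$, before any expectation is taken. So it is enough to
understand the noise at one fixed table.

\section{CANCELLING THE NOISE}\label{sec:proof}

\subsection{THE SOFT MINIMUM AND THE FIXED POINT}

The proof uses one property of the soft minimum. Its short verification is in
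Appendix~\ref{app:lemma}.

\begin{lem}\label{lem:soft}
For all tables $G,G'$ and all states $s$,
\begin{equation}\label{eq:lip}
|F_G(s)-F_{G'}(s)|\le\nrm{G-G'}.
\end{equation}
Consequently, $\Bb^*$ has a unique fixed point $G^*$.
\end{lem}

The table $G^*$ is the optimal state-action free energy of~\cite{fox}, as we also
recall in Appendix~\ref{app:lemma}.

\subsection{CONVERGENCE}

\begin{thm}\label{thm:main}
If the costs have finite variance and~\eqref{eq:rates} holds, then $G_t\to G^*$
with probability~1.
\end{thm}

\begin{proof}
\emph{Step 1: the noise series converges.} Let
\[
w_t=c_t+\gamma F_{G^*}(s'_t)-G^*(x_t).
\]
Since $G^*=\Bb^*[G^*]$, we have $\E[w_t|\Hh_t]=0$. Since $w_t-c_t$ ranges over a
fixed finite set, $\E[w_t^2|\Hh_t]\le\sigma^2$ for a constant $\sigma$. Fix $x$ and
a positive integer $K$, and keep only those terms of $\sum_t\alpha_t(x)w_t$ for which
$\alpha_0^2+\dots+\alpha_t^2\le K$. This condition is $\Hh_t$-measurable, so the
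partial sums form a martingale with second moments at most $K\sigma^2$. A
martingale bounded in $L^2$ converges with probability~1~\cite[\S12.1]{williams}.
By~\eqref{eq:rates}, on almost every run some $K$ keeps all the terms. Hence, with
probability~1, the tails
\[
R_t(x)=\sum_{k\ge t}\alpha_k(x)w_k
\]
exist and tend to $0$ for every $x$. Fix a run on which this
and~\eqref{eq:rates} hold. The rest of the proof is deterministic.

\medskip
\emph{Step 2: the tail cancels the noise.} It suffices to show that
\[
Y_t=G_t-G^*+R_t
\]
tends to $0$. With $d_t=\gamma F_{G_t}(s'_t)-\gamma F_{G^*}(s'_t)$, we have
\begin{align*}
(G_{t+1}-G^*)(x)&=(1-\alpha_t(x))\,(G_t-G^*)(x)+\alpha_t(x)\,(d_t+w_t),\\
R_{t+1}(x)&=(1-\alpha_t(x))\,R_t(x)+\alpha_t(x)\,(R_t(x)-w_t).
\end{align*}
When we add these equations, $w_t$ drops out. By Lemma~\ref{lem:soft},
$|d_t|\le\gamma\nrm{Y_t}+\nrm{R_t}$, and so
\begin{equation}\label{eq:key}
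|Y_{t+1}(x)|\le(1-\alpha_t(x))\,|Y_t(x)|
+\alpha_t(x)\big(\gamma\nrm{Y_t}+r_t\big),
\qquad r_t=2\nrm{R_t}\to0.
\end{equation}

\medskip
\emph{Step 3: the remainder contracts.} Let $\epsilon>0$, and take any $T$ so large
that $r_t\le(1-\gamma)\epsilon$ for all $t\ge T$. Put
\[
M=\nrm{Y_T}+\epsilon,\qquad b=\gamma\nrm{Y_T}+\epsilon\le M.
\]
If $t\ge T$ and $\nrm{Y_t}\le M$, then $\gamma\nrm{Y_t}+r_t\le b$,
and~\eqref{eq:key} gives
\[
|Y_{t+1}(x)|\le(1-\alpha_t(x))\,|Y_t(x)|+\alpha_t(x)\,b\le M .
\]
By induction, this holds for all $t\ge T$. Subtracting $b$ from the first
inequality and iterating, we get
\[
|Y_t(x)|-b\le(M-b)\prod_{k=T}^{t-1}(1-\alpha_k(x))\longrightarrow0,
\]
because $\sum_k\alpha_k(x)=\infty$. There are finitely many pairs, so
\begin{equation}\label{eq:limsup}
L:=\limsup_{t\to\infty}\nrm{Y_t}\le\gamma\nrm{Y_T}+\epsilon .
\end{equation}
In particular, $L$ is finite. Letting $T\to\infty$ gives $L\le\gamma L+\epsilon$,
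and since $\epsilon$ is arbitrary, $L=0$.
\end{proof}

The table $Y_t$ depends on the future of the run. This is harmless, since we take
no expectation after Step~1.

\subsection{THE ROLE OF THE HYPOTHESES}

In~\cite{fox} the hypotheses are given in brief: $\sum_t\alpha_t=\infty$,
$\sum_t\alpha_t^2<\infty$, infinitely many visits to each pair, and
$|z_t|<\infty$. Two of them must be read in the sense customary in stochastic
approximation. The learning rates must have an infinite sum at each pair, as
in~\eqref{eq:rates}. The condition on $z_t$ must be a bound, and cannot just say
that each $z_t$ is a real number. Section~\ref{sec:examples} shows that the
conclusion is false otherwise.

The bound may be taken to be $\sup_t|z_t|<\infty$ with probability~1, or the
standard condition $\E[z_t^2|\Hh_t]\le C(1+\nrm{G_t}^2)$. Each implies that the
costs have finite variance (Appendix~\ref{app:noise}). Thus
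Theorem~\ref{thm:main} contains the theorem of~\cite{fox} under either reading.

\section{SCHEDULING \texorpdfstring{\boldmath$\beta$}{BETA}}\label{sec:beta}

The theorem of~\cite{fox} is for a fixed $\beta$, while the experiments there use
$\beta_t=kt$ with $k>0$. Inequality~\eqref{eq:key} already has room for the difference. As
usual, we interpret $F_G(s)$ as the $\rho$-average of $G(s,\cdot)$ when $\beta=0$.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, let step $t$ use an inverse
temperature $\beta_t\ge0$, which may depend on the history. If $\beta_t\to\infty$
with probability~1 and $\rho_{\min}=\min_{s,a}\rho(a|s)>0$, then $G_t$ converges
with probability~1 to the optimal state-action value function $Q^*$.
\end{cor}

\begin{proof}
The hard minimum also satisfies~\eqref{eq:lip}, and the corresponding fixed point
is $Q^*$. Repeat the proof of Theorem~\ref{thm:main} with these in place of $F$ and
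$G^*$. If $m=\min_aG(s,a)$, the sum in~\eqref{eq:F} lies between
$\rho_{\min}e^{-\beta m}$ and $e^{-\beta m}$. So for large $t$ the actual target
differs from the hard target by at most $\beta_t^{-1}\log(1/\rho_{\min})$.
This adds a vanishing term to $r_t$, and Step~3 is unchanged.
\end{proof}

A similar result for Boltzmann-weighted averages appears in~\cite{pan}.

\section{RELATED WORK}\label{sec:related}

The proofs to compare with are mostly those for Q-learning, since they largely
carry over to any backup that satisfies~\eqref{eq:lip}. The first
one~\cite{watkins} builds an auxiliary decision process that replays past
experience. Its elementary exposition in~\cite{regehr} treats bounded rewards and
quotes the scalar Robbins--Monro theorem. The three-part argument described in the
introduction is due to~\cite{tsitsiklis,jaakkola}. Another approach passes to a
differential equation~\cite{borkarmeyn}, and is applied to soft updates with
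independent sampling in~\cite{smooth}. The recent proof in~\cite{belomestny} starts,
like ours, from the convergence of a weighted noise series. It works with bounded
iterates, and goes on to estimate a second, filtered sum of the noise.

Closest to our proof is that of Szepesv\'ari and Littman~\cite{szlit}, from whom we
take the idea of measuring the noise at the fixed point. In our notation, they
compare $G_t$ with $G^*+W_t$, where
\begin{equation}\label{eq:W}
W_{t+1}(x)=(1-\alpha_t(x))\,W_t(x)+\alpha_t(x)\,w_t .
\end{equation}
They obtain $W_t\to0$ from a stochastic averaging lemma. The comparison then goes
through an unperturbed case, a rescaling lemma and a perturbed case; see
also~\cite[Ch.~3]{thesis}. Wainwright~\cite{wainwright} uses the same
recursion~\eqref{eq:W} in a short sandwich argument, for synchronous updates with a
common learning rate.

The difference is that $W_t$ averages the past noise, while $R_t$ sums the future
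noise. The statement $W_t\to0$ is itself a Robbins--Monro theorem, essentially the
case $\gamma=0$ of Theorem~\ref{thm:main}. Its standard proofs use martingale or
supermartingale convergence, followed by a summation by parts or a drift argument.
That work remains however much one streamlines the comparison. In contrast,
$R_t\to0$ holds as soon as $R_t$ is defined. Step~3, which is needed in some form
anyway, then treats $\gamma=0$ together with every other $\gamma$.

Shifting an iterate by a sum of future noise terms is also an existing idea. It is
the perturbed-state method of stochastic approximation~\cite{kushneryin}.
Step~3 is the invariant-box argument for asynchronous contractions~\cite{bertsit},
arranged so that~\eqref{eq:limsup} needs no prior bound on the iterates. Our
contribution is to combine these devices, which to our knowledge has not been done
for Q-learning or G-learning. Measuring the noise at $G^*$ makes the tail exist
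before anything is known about $G_t$, and the tail makes~\eqref{eq:W} unnecessary.

\section{EXAMPLES}\label{sec:examples}

The two examples below concern the hypotheses. The proof of
Theorem~\ref{thm:main} does not depend on them.

\subsection{RARE VISITS}

Take one state and two actions, with $\gamma=0$ and all costs equal to $1$, so that
$G^*=1$. Let $G_0=0$ and $\alpha_t=1/(t+1)$, and choose the second action exactly
when $t+1\in\{4,9,16,\dots\}$. Both actions are tried infinitely often,
$\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and there is no noise. Yet the
error at the second action tends to $\prod_{k\ge2}(1-k^{-2})=\frac12$. So the first
condition in~\eqref{eq:rates} cannot be weakened to $\sum_t\alpha_t=\infty$ with
infinitely many visits.

\subsection{UNBOUNDED COSTS}

Suppose that every pair is visited infinitely often with probability~1. Let
$\alpha_t=n_t^{-\omega}$, where $\frac12<\omega<1$ and $n_t$ counts the visits to
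$x_t$ up to and including step $t$. Then~\eqref{eq:rates} holds, so
Theorem~\ref{thm:main} covers Gaussian costs. Since the variance is used only in
Step~1, we can also find exactly which costs are allowed.

\begin{cor}
With these learning rates, $G_t\to G^*$ with probability~1 if
$\E_\theta[\,|c|^{1/\omega}\,|\,x]<\infty$ for every $x$. Otherwise, with
probability~1, $G_t$ does not converge.
\end{cor}

\begin{proof}
The visits to $x$ occur at stopping times, so the costs $c^{(1)},c^{(2)},\dots$
observed there are i.i.d.\ with law $\theta(\cdot|x)$. A theorem of Marcinkiewicz
and Zygmund~\cite[\S5.1]{chow} says that $\sum_nn^{-1/q}\xi_n$ converges with
probability~1 when $1<q<2$ and the $\xi_n$ are i.i.d.\ with mean $0$ and
$\E|\xi_1|^q<\infty$. With $q=1/\omega$, this handles the centered cost in $w_t$.
The rest of $w_t$ is bounded and conditionally centered, so Step~1 applies to it.
The tails $R_t$ therefore exist, and Steps~2 and~3 give convergence.

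Conversely, if the moment is infinite at $x$, then
$\sum_n\Pr(|c^{(n)}|>n^\omega)=\infty$. By the second Borel--Cantelli lemma, with
probability~1, $n^{-\omega}|c^{(n)}|>1$ infinitely often. But on any run where
$G_t$ converges, \eqref{eq:update} forces $n^{-\omega}c^{(n)}\to0$.
\end{proof}

For the value $\omega=0.8$ used in~\cite{fox}, the critical moment has order $5/4$.
In particular, convergence can fail although every $z_t$ is finite with conditional
mean $0$. This tradeoff between moments and learning rates is studied for general
stochastic approximation in~\cite{nguyen}.

\section{CONCLUSIONS}

The convergence of G-learning follows from one convergent series, one change of
variables and one deterministic inequality. The argument uses only
property~\eqref{eq:lip} of the backup, so it applies word for word to Q-learning
and to Q$^\rho$-learning, which averages over the prior.

We do rely on each sampled target being $\gamma$-Lipschitz. The general theorems
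of~\cite{tsitsiklis,jaakkola} ask this only of the expected target, and they remain
the appropriate tool for algorithms that contract only on average.

{\small
\begin{thebibliography}{99}

\bibitem{fox}
R.~Fox, A.~Pakman and N.~Tishby.
Taming the noise in reinforcement learning via soft updates.
In \emph{Uncertainty in Artificial Intelligence}, 2016. arXiv:1512.08562.

\bibitem{watkins}
C.~J.~C.~H. Watkins and P.~Dayan.
Q-learning. \emph{Machine Learning}, 8:279--292, 1992.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis.
Asynchronous stochastic approximation and Q-learning.
\emph{Machine Learning}, 16:185--202, 1994.

\bibitem{jaakkola}
T.~Jaakkola, M.~I. Jordan and S.~P. Singh.
On the convergence of stochastic iterative dynamic programming algorithms.
\emph{Neural Computation}, 6(6):1185--1201, 1994.

\bibitem{szlit}
C.~Szepesv\'ari and M.~L. Littman.
A unified analysis of value-function-based reinforcement-learning algorithms.
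\emph{Neural Computation}, 11(8):2017--2060, 1999.

\bibitem{wainwright}
M.~J. Wainwright.
Stochastic approximation with cone-contractive operators: Sharp
$\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\bibitem{williams}
D.~Williams. \emph{Probability with Martingales}.
Cambridge University Press, 1991.

\bibitem{pan}
L.~Pan, Q.~Cai, Q.~Meng, W.~Chen, L.~Huang and T.-Y. Liu.
Reinforcement learning with dynamic Boltzmann softmax updates.
arXiv:1903.05926, 2019.

\bibitem{regehr}
M.~T. Regehr and A.~Ayoub.
An elementary proof that Q-learning converges almost surely.
arXiv:2108.02827, 2021.

\bibitem{borkarmeyn}
V.~S. Borkar and S.~P. Meyn.
The O.D.E. method for convergence of stochastic approximation and reinforcement
learning. \emph{SIAM Journal on Control and Optimization}, 38(2):447--469, 2000.

\bibitem{smooth}
\emph{A smooth polynomial Lyapunov certificate for convergence of Q-learning and
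its smooth variants}. arXiv:2404.14442.

\bibitem{belomestny}
D.~Belomestny, A.~Gasnikov, E.~Gladin, A.~Naumov, A.~Rubtsov, Y.~Sapronov,
D.~Tiapkin and N.~Yudin.
Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

\bibitem{thesis}
C.~Szepesv\'ari.
\emph{Static and Dynamic Aspects of Optimal Sequential Decision Making}.
PhD thesis, J\'ozsef Attila University, 1998.

\bibitem{kushneryin}
H.~J. Kushner and G.~G. Yin.
\emph{Stochastic Approximation and Recursive Algorithms and Applications}.
Springer, second edition, 2003.

\bibitem{bertsit}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Parallel and Distributed Computation: Numerical Methods}.
Prentice Hall, 1989.

\bibitem{chow}
Y.~S. Chow and H.~Teicher.
\emph{Probability Theory: Independence, Interchangeability, Martingales}.
Springer, third edition, 1997.

\bibitem{nguyen}
H.~H. Nguyen, Q.~D.~T. Nguyen, D.~A. Nguyen and S.~T. Maguluri.
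Almost sure convergence of stochastic approximation: An interplay of noise and
step size. arXiv:2602.10580, 2026.

\end{thebibliography}
}

\appendix

\section{THE FIXED POINT OF G-LEARNING}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
The argument is standard. By~\eqref{eq:F}, $F_G$ is nondecreasing in $G$, and
$F_{G+\delta}=F_G+\delta$ for any constant $\delta$. With $\delta=\nrm{G-G'}$ we have
$G'-\delta\le G\le G'+\delta$, which gives~\eqref{eq:lip}. By~\eqref{eq:B}, $\Bb^*$
is then a $\gamma$-contraction of $\mathbb R^{S\times A}$, so it has a unique fixed
point by Banach's theorem.
\end{proof}

The convergence proof needs nothing more. For completeness, we recall why $G^*$ is
optimal. For a policy $\pi$ whose support lies within that of $\rho$, the
state-action free energy $G^\pi$ is the fixed point of the monotone
$\gamma$-contraction
\[
\Bb^\pi[G](x)=\E_\theta[c|x]+\gamma\E_p\Big[\sum_{a}\pi(a|s')
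\Big(\tfrac1\beta\log\tfrac{\pi(a|s')}{\rho(a|s')}+G(s',a)\Big)\,\Big|\,x\Big].
\]
The inner sum equals
$F_G(s')+\frac1\beta\DKL[\pi(\cdot|s')\|\pi_G(\cdot|s')]$, where
$\pi_G(a|s)\propto\rho(a|s)e^{-\beta G(s,a)}$. Hence $\Bb^\pi[G^*]\ge G^*$, with
equality for $\pi=\pi_{G^*}$. Iterating $\Bb^\pi$ gives $G^\pi\ge G^*$, with
equality for the same policy.

\section{THE NOISE CONDITION}\label{app:noise}

This appendix serves only to compare hypotheses. Assume that every pair is visited
infinitely often with probability~1. Given $\Hh_t$, the difference $c_t-z_t$ takes
at most $|S|$ values, one for each next state. So if $\E[z_t^2|\Hh_t]$ is always
finite, the costs have finite variance.

Suppose instead that $\sup_t|z_t|<\infty$ with probability~1. We claim that the
costs are bounded. If $\theta(\cdot|x)$ has unbounded support, then for each
positive integer $K$ there are $|S|+1$ intervals, at mutual distances greater than
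$2K$, each with probability at least some $\delta_K>0$. Given $\Hh_t$, the event
$|z_t|\le K$ confines $c_t$ to $|S|$ intervals of length $2K$, and these miss at
least one of the chosen intervals. Thus $\Pr(|z_t|>K\,|\,\Hh_t)\ge\delta_K$ at every
visit to $x$. The probability that $|z_t|\le K$ at each of the first $n$ visits is
then at most $(1-\delta_K)^n$. Since $n$ and $K$ are arbitrary,
$\sup_t|z_t|=\infty$ with probability~1, a contradiction.

\end{document}
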